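# Efficiency of Fully Decentralized Learning: The Price of Anarchy and the Dimension of the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized learning game of Jiang, Cui, Zhang, and Cortés, each node of a stable symmetric linear network picks a static gain on its own state to minimize its own quadratic cost. We ask how much this selfishness costs the network. For $n\ge4$ players with equal control weights, the worst-case price of anarchy is exactly $n/\sqrt{2n-1}$, whether the benchmark is the best decentralized design or the centralized regulator. For arbitrary positive weights, we determine it up to an absolute constant. We then consider weakly grounded Laplacian networks of bounded degree, with weights bounded above and away from zero, and let first the size and then the coupling strength $\beta$ tend to infinity. If the networks converge locally to a vertex-transitive graph, only three behaviors occur: the price of anarchy grows like $\beta^{1/6}$ in dimension one, tends to $2$ in dimension two, and tends to $1$ in all other cases. For planar networks, its limit superior is at least $4/3$, and a family of trees attains this value.

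## 1. Introduction

Devices in power grids and other infrastructures increasingly tune their own controllers from local measurements. Since their states are physically coupled, the damping that one device pays for also benefits the others, and each has a reason to supply too little. An operator therefore needs to know how good the outcome of such tuning is.

Jiang et al. (2023) model this situation as a game over a symmetric linear system. They prove that a pure strategy Nash equilibrium exists, conjecture its uniqueness under diagonal dominance, and give a decentralized gradient rule for learning it. They do not study its efficiency. The standard measure is the price of anarchy (Koutsoupias and Papadimitriou, 1999), the ratio of the total cost at the worst equilibrium to the optimal total cost.

The closest earlier work is that of Başar and Zhu (2011), on linear quadratic games in which all players act on one shared scalar state. For $n$ identical players and no drift, their large-population formula gives a price of anarchy of about $\sqrt{n/2}$. Our worst-case examples degenerate to their game, so that lower-bound mechanism is theirs. Efficiency has also been studied for mean field games (Carmona et al., 2019), one-step network control games (Gentil and Bhaya, 2026), and static pricing games under diagonal dominance (Chen et al., 2026). Lacker and Soret (2022) solve a full-information game on transitive graphs, with coupling in the costs, along with its cooperative version. For cooperative consensus, Bamieh et al. (2012) show that performance depends on the dimension of the lattice. These results do not bound the loss when the dynamics are coupled through a general network and each player feeds back only its own state.

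In this paper, we ask on which networks selfish tuning is efficient. We first show that, for $n\ge4$ players with equal weights, no symmetric network is worse than the shared-state game, even against a controller that sees the full state. With unequal weights, the loss can be unbounded for two players, and diagonal dominance restores a bound of order $\sqrt n$. We then turn to large, strongly coupled networks of bounded degree. Among those with a vertex-transitive local limit, selfish tuning becomes optimal exactly when the random walk on the limit is transient. Every two-dimensional limit loses a factor of exactly $2$, and no planar family stays below a constant smaller than $4/3$.

The analysis rests on the fact that a player's equilibrium cost equals its gain times its control weight. A player that is well protected by the network therefore uses a small gain, and the slow modes are left underdamped. All our bounds hold for every equilibrium, so uniqueness is not needed.

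Section 2 recalls the game and defines the benchmarks. Section 3 treats the worst case, and Section 4 treats large networks. Section 5 lists what remains open.

## 2. Problem Setup

There are $n$ players, with dynamics $\dot x=Ax+u$ and a random initial state satisfying $\mathbb E[x(0)x(0)^T]=I$. Player $i$ chooses $k_i\ge0$, applies $u_i=-k_ix_i$, and pays $J_i=\mathbb E\int_0^\infty(x_i^2+\rho_iu_i^2)\,dt$.

**Assumption 1 (Symmetric stable network).** The matrix $L:=-A$ is symmetric positive definite, and every $\rho_i$ is positive.

Write $K=\operatorname{diag}(k_i)$, $R=\operatorname{diag}(\rho_i)$, and $r_i=1/\rho_i$. By Jiang et al. (2023, Lemma 1),
$$J_i=\tfrac12(1+\rho_ik_i^2)\,G_{ii},\qquad G:=(L+K)^{-1}.\tag{1}$$
The social cost is $J=\sum_iJ_i$. Let $J^{\rm d}$ be its infimum over all gain profiles. Let $J^{\rm c}\le J^{\rm d}$ be its minimum over all full-state feedback controllers. Define
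$$\underline\Pi:=\inf_{k\text{ Nash}}\frac{J(k)}{J^{\rm d}},\qquad \overline\Pi:=\sup_{k\text{ Nash}}\frac{J(k)}{J^{\rm c}}.$$
For either benchmark, the price of anarchy lies between these numbers. We prove lower bounds for $\underline\Pi$ and upper bounds for $\overline\Pi$.

**Lemma 1 (Equilibrium conditions).** A Nash equilibrium exists. At every equilibrium,
$$0<k_i<\rho_i^{-1/2},\qquad G_{ii}=\frac{2\rho_ik_i}{1+\rho_ik_i^2},\qquad \frac{G_{ii}}2\le J_i=\rho_ik_i\le G_{ii}.\tag{2}$$

*Proof.* By the Schur complement formula, $G_{ii}=1/(k_i+s_i)$, where $s_i>0$ does not depend on $k_i$. Thus $\partial J_i/\partial k_i$ has the sign of $\rho_ik_i^2+2\rho_is_ik_i-1$. The best response is the positive root of this quadratic. It is below $\rho_i^{-1/2}$ and satisfies $1+\rho_ik_i^2=2\rho_ik_i(k_i+s_i)$, which gives (2). Existence follows from Jiang et al. (2023, Theorem 1) with action spaces $[0,\rho_i^{-1/2}]$. ∎

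**Remark 1 (Gain limits).** Jiang et al. impose limits $k_i\le\overline k_i$. The proof shows that limits $\overline k_i\ge\rho_i^{-1/2}$ leave the equilibria unchanged. □

**Lemma 2 (Optimal costs).** We have
$$J^{\rm c}=\operatorname{tr}\big(L+(L^2+R^{-1})^{1/2}\big)^{-1}.\tag{3}$$
If all weights lie in $[\rho_-,\rho_+]\subset(0,\infty)$, then for every $t>0$,
$$\operatorname{tr}(2L+\rho_-^{-1/2}I)^{-1}\le J^{\rm c}\le J^{\rm d}\le\tfrac12(1+\rho_+t^2)\operatorname{tr}(L+tI)^{-1}.\tag{4}$$

*Proof.* The matrix $X=L+(L^2+R^{-1})^{1/2}$ satisfies $X^2-XL-LX=R^{-1}$. Hence $P=X^{-1}$ is the positive definite solution of the Riccati equation $I-LP-PL-PR^{-1}P=0$, and $J^{\rm c}=\operatorname{tr}P$. Operator monotonicity of the square root gives $X\preceq2L+\rho_-^{-1/2}I$. The last inequality in (4) uses $K=tI$. ∎

## 3. Worst-Case Efficiency of Nash Equilibria

Here we fix the players and their weights, and take suprema over all $L$ satisfying Assumption 1.

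### 3.1 Equal Control Weights

Put $\omega_n:=n/\sqrt{2n-1}$. The lemmas of this subsection lead to the following result.

**Theorem 1 (Exact price of anarchy).** Suppose that all weights equal $\rho$.

1. If $n\ge4$, then $\sup_L\underline\Pi=\sup_L\overline\Pi=\omega_n$.
2. For every $n$ and $L$, if $\sigma:=J^{\rm c}/(n\sqrt\rho)\le1/7$, then $\overline\Pi\le1/\sqrt{\sigma(2-\sigma)}$.

We first split the equilibrium cost among the closed-loop modes. This step allows arbitrary weights. Fix an equilibrium and an orthonormal eigenbasis of $G$, whose elements we call modes. For a mode $v$ with eigenvalue $g$, set
$$w_i=v_i^2,\quad \kappa=\sum_iw_ik_i,\quad y=g\kappa,\quad c_i=\tfrac12gw_i(1+\rho_ik_i^2),\quad c=\sum_ic_i.$$
Then $v^TLv=(1-y)/g$, so $0<y<1$. Summing over modes gives
$$\sum_vw_i=1,\qquad\sum_vgw_i=G_{ii},\qquad\sum_vc_i=J_i.\tag{5}$$

With equal weights, replacing $(L,K,\rho)$ by $(\sqrt\rho L,\sqrt\rho K,1)$ divides all costs by $\sqrt\rho$. We may thus take $\rho=1$. Then (3) reads $J^{\rm c}=\operatorname{tr}\phi(L)$ with $\phi(\lambda)=\sqrt{1+\lambda^2}-\lambda$. Put $p=\phi(v^TLv)\in(0,1)$. Jensen's inequality for the convex function $\phi$ and the definition of $p$ give
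$$J^{\rm c}\ge\sum_vp,\qquad p^2+\frac{2p(1-y)}g=1.\tag{6}$$
Finally, let $h(z):=2z^2/(1+z^2)$.

**Lemma 3 (Scalar inequality).** If $z_1,\dots,z_n\ge0$ and $\sum_ih(z_i)\le y\le1$, then $\sum_iz_i\le\omega_n\sqrt y$.

*Proof.* The feasible set is compact, so $\sum_iz_i$ has a maximizer. Let $a,b$ be two of its coordinates, and let $\theta=(h(a)+h(b))/2\le1/2$. Clearing denominators gives
$$(1-\theta)(a\pm b)^2=\theta\pm2(1-\theta)ab-(2-\theta)(ab)^2.$$
With the minus sign, the right side equals $(1+ab)(\theta-(2-\theta)ab)$. Thus $ab\le\theta/(2-\theta)$, with equality exactly when $a=b$. With the plus sign, the right side is strictly increasing in $ab$ up to $(1-\theta)/(2-\theta)$, which is at least $\theta/(2-\theta)$.

For fixed $\theta$, the sum $a+b$ is therefore largest only when $a=b$. So all coordinates of the maximizer are equal, and each is at most $\sqrt{y/(2n-y)}\le\sqrt{y/(2n-1)}$. ∎

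**Lemma 4 (Comparison of modes).** If $\rho=1$, every equilibrium satisfies $J\le BJ^{\rm c}$, where $B=\max\{\omega_n,\,1+\max_ik_i^2\}$.

*Proof.* Fix a mode. By (2) and (5), $c_i\le k_i\le1$. Since $2z/(1+z^2)$ increases on $[0,1]$,
$$y=\sum_ic_i\frac{2k_i}{1+k_i^2}\ge\sum_ih(c_i).$$
Lemma 3 gives $c\le B\sqrt y$. Also $2c/g=\sum_iw_i(1+k_i^2)\le B$. Therefore
$$(c/B)^2+\frac{2(c/B)(1-y)}g\le y+(1-y)=1.$$
Comparison with (6) gives $c\le Bp$. Summing over modes finishes the proof. ∎

The next lemma handles large gains. Let $\delta(z)=0$ for $z\le1/2$ and $\delta(z)=z-\sqrt{z-1/4}$ for $z\ge1/2$. This function is convex. Set $\eta=h-\delta$, and let $T_t$ be the tangent line of $h$ at $t$.

**Lemma 5 (Lower bound on the centralized cost).** If $\rho=1$, every equilibrium satisfies $J^{\rm c}\ge\sum_i\eta(k_i)$. Moreover, $\eta$ is concave on $[1/2,1]$, and $\eta\ge T_t$ on $[0,1]$ whenever $0\le t\le2/7$.

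*Proof.* By (6), $1/g=\kappa+(1-p^2)/(2p)$. Hence
$$y-p=\frac{p(1-p)(2\kappa-1-p)}{1+2\kappa p-p^2}.$$
If this is positive, then $2\kappa>1+p$ and the denominator exceeds $1+p$. Using $(1-p)/(1+p)\le1/(1+2p)$ and writing $s=p+1/2$, we obtain
$$y-p\le\frac{p(2\kappa-1-p)}{1+2p}=\kappa-\frac12\Big(s+\frac{\kappa-1/4}s\Big)\le\delta(\kappa).$$
Thus every mode satisfies $p\ge y-\delta(\kappa)\ge y-\sum_iw_i\delta(k_i)$. By (2) and (5), $\sum_vy=\sum_ih(k_i)$. Summing over modes proves the first claim.

We have $h''(z)=4(1-3z^2)/(1+z^2)^3$. On $(1/2,1/\sqrt3]$ we have $h''\le1<\delta''$, and beyond $1/\sqrt3$ we have $h''\le0$. So $\eta$ is convex on $[0,1/2]$ and concave on $[1/2,1]$. It remains only to check $\eta\ge T_t$ at the point $1$, where
$$T_t(1)\le T_{2/7}(1)<0.85<\sqrt3/2=\eta(1).\qquad∎$$

For lower bounds, we couple the players so strongly that only one mode survives.

**Lemma 6 (Shared-state limit).** Allow arbitrary weights. Let $\Lambda\succeq0$ have kernel spanned by a unit vector $v$, put $w_i=v_i^2$, and let $L=\beta\Lambda+\beta^{-1}I$ with $\beta\to\infty$. Then $\limsup J^{\rm d}\le(\sum_iw_ir_i)^{-1/2}$. Every limit point $k$ of equilibria satisfies
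$$S:=\sum_iw_ik_i>0,\qquad\frac{w_i}S=\frac{2\rho_ik_i}{1+\rho_ik_i^2}.\tag{7}$$

*Proof.* If the gains converge to a profile with $S>0$, block inversion along $v$ and $v^\perp$ gives $G\to vv^T/S$. Substituting the gains $k_i=r_i(\sum_jw_jr_j)^{-1/2}$ in (1) proves the first claim.

At an equilibrium, (2) gives $G_{ii}\le\sqrt{\rho_i}$, while $\operatorname{tr}G\ge1/(\beta^{-1}+\sum_iw_ik_i)$. Hence $S>0$ at every limit point, and (7) follows from (2). ∎

*Proof of Theorem 1.* Take $\rho=1$. Apply Lemma 6 to the Laplacian of any connected graph, so that $w_i=1/n$. By (7), all $k_i\in[0,1]$ are equal, and $h(k_i)=1/n$. Thus $J=\sum_ik_i\to\omega_n$, while $\limsup J^{\rm d}\le1$. This proves the lower bound in part 1.

For $n\ge8$ we have $\omega_n>2$, so Lemma 4 gives the upper bound. For $4\le n\le7$, it does so unless some gain exceeds $z_n:=\sqrt{\omega_n-1}>1/2$. Suppose that one does, and put $F(z)=\eta(z)-z/\omega_n$. By concavity, that player has
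$$F(k_i)\ge M_n:=\min\{F(z_n),F(1)\}.$$
Each $t_n$ in the table satisfies $h'(t_n)\ge1/\omega_n$. By Lemma 5, every other player therefore has $F(k_i)\ge T_{t_n}(0)=-b_n$, where $b_n=2t_n^2(1-t_n^2)/(1+t_n^2)^2$.

| $n$ | $t_n$ | $(n-1)b_n$ is below | $M_n$ is above |
|---|---|---|---|
| 4 | 0.176 | 0.1695 | 0.1706 |
| 5 | 0.16 | 0.19 | 0.24 |
| 6 | 0.15 | 0.22 | 0.30 |
| 7 | 0.14 | 0.23 | 0.34 |

Consequently $J^{\rm c}-J/\omega_n\ge\sum_iF(k_i)>0$, which completes part 1.

For part 2, let $t=\sqrt{\sigma/(2-\sigma)}<2/7$, so that $h(t)=\sigma$. Lemma 5 gives
$$n\sigma=J^{\rm c}\ge\sum_iT_t(k_i)=n\sigma+h'(t)(J-nt).$$
Hence $J\le nt$, and $J/J^{\rm c}\le t/\sigma$. ∎

**Remark 2 (Two or three players).** For $n=2,3$, we prove only that both suprema lie in $[\omega_n,\omega_4]$. The upper bound follows by adding decoupled players with $L_{ii}\to\infty$. □

### 3.2 Unequal Control Weights

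We measure the spread of the weights by $\nu:=(\sum_i\rho_i\sum_ir_i)^{1/2}\ge n$. We call $L$ diagonally dominant if $L_{ii}\ge\sum_{j\ne i}|L_{ij}|$ for all $i$.

**Theorem 2 (Effect of the weights).** For all $n$ and all positive weights,
$$\sqrt{\nu/8}\le\sup_L\underline\Pi\le\sup_L\overline\Pi\le2\sqrt\nu.$$
If the suprema are restricted to diagonally dominant $L$, both lie between $\sqrt n/2$ and $1+\sqrt{2n+1}$.

Diagonal dominance enters through the following standard estimates.

**Lemma 7 (Maximum principle).** If $L$ is diagonally dominant and all $k_i>0$, then $|G_{ij}|\le\min\{G_{ii},G_{jj}\}$ and $\sum_ik_i|G_{ij}|\le1$.

*Proof.* Let $x=Ge_j$. For $i\ne j$, row $i$ of $(L+K)x=e_j$ gives $(L_{ii}+k_i)|x_i|\le L_{ii}\|x\|_\infty$. So $|x_i|$ is largest at $i=j$, and symmetry gives the first claim. For the second,
$$1=\|(L+K)x\|_1\ge\sum_i\Big(L_{ii}+k_i-\sum_{l\ne i}|L_{li}|\Big)|x_i|\ge\sum_ik_i|x_i|.\qquad∎$$

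*Proof of Theorem 2.* For each mode, put $E=g^2\sum_iw_i(r_i+k_i^2)$. Since $gLv=v-gKv$, we have $g^2v^T(L^2+R^{-1})v=1-2y+E$. Applying Jensen's inequality to the inverse and to the square root in (3) gives
$$J^{\rm c}\ge\sum_v\frac g{1-y+\sqrt{1-2y+E}}.\tag{8}$$
Since $J\le\operatorname{tr}G=\sum_vg$, it suffices to bound the denominators.

From $gw_i\le G_{ii}\le2\rho_ik_i$ we get $g^2\sum_iw_i^2r_i\le2y$. Two applications of Cauchy–Schwarz give
$$\sum_iw_ir_i=\Big(\sum_iw_ir_i\Big)\Big(\sum_iw_i\Big)\le\nu\sum_iw_i^2r_i.$$
As $k_i^2\le r_i$, it follows that $E\le4\nu y$. Each denominator in (8) is then at most $1-y+\sqrt{(1-y)^2+4\nu y}\le2\sqrt\nu$.

If $L$ is diagonally dominant, Cauchy–Schwarz and Lemma 7 give
$$g^2w_i=(Gv)_i^2\le nG_{ii}\sum_j|G_{ij}|w_j.$$
By (2), $r_i+k_i^2=2k_i/G_{ii}$. Hence $E\le2n\sum_jw_j\sum_ik_i|G_{ij}|\le2n$, and each denominator is at most $1+\sqrt{2n+1}$.

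For the lower bounds, use Lemma 6. By (7), $k_i\le r_iw_i/S$, so $S^2\le\sum_iw_i^2r_i$. The limiting equilibrium cost is at least $1/(2S)$. Therefore
$$\liminf_{\beta\to\infty}\underline\Pi\ge\frac12\left(\frac{\sum_iw_ir_i}{\sum_iw_i^2r_i}\right)^{1/2}.$$
The Laplacian of a connected graph gives a diagonally dominant $L$ and makes the quotient equal to $n$. Taking $\Lambda=I-vv^T$ with $w_i$ proportional to $(\sum_jr_j)^{-1/2}+\rho_i(\sum_j\rho_j)^{-1/2}$ makes it equal to $(n+\nu)/2$. ∎

## 4. Efficiency in Large Networks via Random Walks

The limit in Lemma 6 is the same for every connected graph. The geometry appears when the size of the network grows before the coupling does.

**Assumption 2 (Network family).** The graphs $\Gamma_m$ are finite and connected, with uniformly bounded degrees, $n=n_m\to\infty$ vertices, and Laplacians $\Delta_m$. For $\beta>0$,
$$L=\beta\Delta_m+D_m,$$
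where $D_m\ne0$ is diagonal with entries in $[0,1]$ and $\operatorname{tr}D_m=o(n_m)$. All weights lie in a fixed interval $[\rho_-,\rho_+]\subset(0,\infty)$. The empirical eigenvalue distributions of $\Delta_m$ converge weakly to a measure $\mu$.

Grounding a single node is allowed, and the last condition always holds along a subsequence. Define
$$\underline\Pi(\beta):=\liminf_{m\to\infty}\underline\Pi,\qquad\overline\Pi(\beta):=\limsup_{m\to\infty}\overline\Pi,\qquad\gamma(\varepsilon):=\int\frac{d\mu(\lambda)}{\lambda+\varepsilon}.$$
Below, $C$ denotes constants that depend only on the family and on $\rho_\pm$. All estimates are uniform over equilibria.

For $t>0$, the matrix $(\beta\Delta_m+tI)^{-1}-(L+tI)^{-1}$ is positive semidefinite with trace at most $t^{-2}\operatorname{tr}D_m=o(n)$. Hence $n^{-1}\operatorname{tr}(L+tI)^{-1}\to\gamma(t/\beta)/\beta$. With $t_0=\rho_-^{-1/2}/2$, (4) yields
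$$\frac{\gamma(t_0/\beta)}{2\beta}\le\liminf_m\frac{J^{\rm c}}n\le\limsup_m\frac{J^{\rm d}}n\le(1+\rho_+t^2)\frac{\gamma(t/\beta)}{2\beta}.\tag{9}$$

### 4.1 Networks with a Transitive Limit

Let $\Gamma$ be an infinite, connected, locally finite, vertex-transitive graph. Following Benjamini and Schramm (2001), we say that $\Gamma_m$ converges locally to $\Gamma$ if, for each radius, all but $o(n_m)$ of the rooted balls in $\Gamma_m$ are isomorphic to the ball in $\Gamma$. Examples include growing boxes and tori in $\mathbb Z^d$, hexagonal grids, and regular graphs of fixed degree and growing girth.

**Theorem 3 (Trichotomy).** Suppose that Assumption 2 holds and $\Gamma_m$ converges locally to $\Gamma$. As $\beta\to\infty$, exactly one of the following occurs.

1. $\Gamma$ has linear volume growth, and both $\underline\Pi(\beta)$ and $\overline\Pi(\beta)$ are $\Theta(\beta^{1/6})$.
2. $\Gamma$ has quadratic volume growth, and both tend to $2$.
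3. Simple random walk on $\Gamma$ is transient, and both tend to $1$.

We need two estimates on equilibria and one on $\gamma$. The first reads $Ge_i$ as the voltage created by a unit current (see Doyle and Snell, 1984). It does not require a transitive limit. Let $B(i,s)$ be the ball of radius $s$ about $i$ in $\Gamma_m$.

**Lemma 8 (Local bound on equilibrium costs).** Under Assumption 2, every equilibrium satisfies
$$G_{jj}\ge G_{ij}\ge G_{ii}-\frac{\operatorname{dist}(i,j)}\beta,\qquad G_{ii}^2\,\big|B(i,\beta G_{ii}/2)\big|\le8\rho_+.\tag{10}$$
For each $\beta$ and all large $m$, both $G_{ii}$ and $k_i$ are at most $C\beta^{-1/3}$. Consequently,
$$\frac{\gamma(C\beta^{-4/3})}{2\beta}\le\liminf_m\frac Jn\le\limsup_m\frac Jn\le C\beta^{-1/3}.\tag{11}$$

*Proof.* The matrix $L+K$ is positive definite with nonpositive off-diagonal entries, so $x=Ge_i$ is nonnegative. Take an edge $ab$ with $x_a>x_b$, and sum the rows of $(L+K)x=e_i$ over $\{l:x_l\ge x_a\}$. Internal edges cancel, and all remaining terms are nonnegative. Thus $\beta(x_a-x_b)\le1$. Together with Lemma 7, this proves the first part of (10).

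For $j\in B(i,\beta G_{ii}/2)$, we now have $G_{ij}\ge G_{ii}/2$. By (2), we also have $k_j\ge G_{jj}/(2\rho_+)\ge G_{ii}/(4\rho_+)$. Inserting these bounds in $\sum_jk_jG_{ij}\le1$ proves the second part.

Connectivity gives $|B(i,s)|\ge\min\{n,s\}$, so
$$G_{ii}\le\max\{(16\rho_+/\beta)^{1/3},(8\rho_+/n)^{1/2}\}.$$
For large $m$, (2) then gives $J_i,k_i\le C\beta^{-1/3}$. Finally, $J\ge\frac12\operatorname{tr}G\ge\frac12\operatorname{tr}(L+C\beta^{-1/3}I)^{-1}$. ∎

The second estimate says that a profile which almost satisfies (2) predicts the equilibrium costs. Put $\psi_i(z)=2z/(1+r_iz^2)$, so that $G_{ii}=\psi_i(J_i)$ at equilibrium.

**Lemma 9 (Comparison with a trial profile).** Let $0<a\le\sqrt{\rho_-}/3$ and $G'=(L+aR^{-1})^{-1}$. Every equilibrium satisfies
$$\sum_ir_i(J_i-a)^2\le4\sum_ir_i\big(G'_{ii}-\psi_i(a)\big)^2.$$

*Proof.* Let $Z=K-aR^{-1}=\operatorname{diag}(r_i(J_i-a))$. The resolvent identity gives $\operatorname{tr}\big(Z(G'-G)\big)=\operatorname{tr}(ZG'ZG)\ge0$. Moreover,
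$$\psi_i(J_i)-\psi_i(a)=\frac{2(1-r_iJ_ia)}{(1+r_iJ_i^2)(1+r_ia^2)}\,(J_i-a).$$
The fraction is at least $1/2$, because $r_iJ_i^2\le1$ and $r_ia^2\le1/9$. Therefore
$$\frac12\sum_ir_i(J_i-a)^2\le\sum_ir_i(J_i-a)\big(G_{ii}-\psi_i(a)\big)\le\sum_ir_i(J_i-a)\big(G'_{ii}-\psi_i(a)\big).$$
Cauchy–Schwarz completes the proof. ∎

**Lemma 10 (Green function of the limit).** Under the hypotheses of Theorem 3, for fixed $\beta,t>0$,
$$\frac1n\sum_i\Big([(L+tI)^{-1}]_{ii}-\frac{\gamma(t/\beta)}\beta\Big)^2\to0.\tag{12}$$
If $\Gamma$ is transient, then $\gamma(0)<\infty$. Otherwise, $\Gamma$ has linear or quadratic growth. As $\varepsilon\to0$, we then have $\gamma(\varepsilon)=\Theta(\varepsilon^{-1/2})$ in the linear case, and $\gamma(\varepsilon)\sim c_\Gamma\log(1/\varepsilon)$ with $c_\Gamma>0$ in the quadratic case.

*Proof.* A diagonal entry of a polynomial in $\Delta_m$ is determined by a ball of fixed radius. Uniform polynomial approximation shows that $\mu$ is the spectral measure of the Laplacian of $\Gamma$ at a vertex, and that (12) holds with $\beta\Delta_m$ in place of $L$. The trace estimate before (9) transfers it to $L$, since all diagonal entries lie in $[0,1/t]$.

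The number $\gamma(0)$ is the expected time that the continuous-time walk on $\Gamma$ spends at its starting point. It is finite exactly when $\Gamma$ is transient.

For recurrent $\Gamma$, we use the classification of recurrent transitive graphs (Woess, 2000, Theorem 5.13; see also Seifter and Trofimov, 1997). It states that $\operatorname{Aut}(\Gamma)$ contains a copy of $\mathbb Z^d$ with finitely many orbits, where $d\in\{1,2\}$ is the degree of growth. This action is free. Indeed, if an element fixes a vertex, local finiteness implies that some positive power fixes a representative of every orbit. By commutativity that power is the identity, and $\mathbb Z^d$ has no torsion.

Let $N$ be the number of orbits. Let $\Delta(\theta)$ be the $N\times N$ Hermitian matrix by which the Laplacian acts on functions with $f(z\cdot x)=e^{\mathrm i\theta\cdot z}f(x)$ for $z\in\mathbb Z^d$. Fourier transformation gives
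$$\gamma(\varepsilon)=\frac1{N(2\pi)^d}\int_{[-\pi,\pi]^d}\operatorname{tr}(\Delta(\theta)+\varepsilon I)^{-1}\,d\theta.$$
The quadratic form of $\Delta(\theta)$ is the sum of $|f(x)-f(x')|^2$ over the edge orbits. Join each orbit representative to its translates under the generators by fixed paths. Cauchy–Schwarz along these paths gives $\Delta(\theta)\succeq C^{-1}|\theta|^2I$.

By connectivity, zero is a simple eigenvalue of $\Delta(0)$. So the lowest eigenvalue is smooth near $\theta=0$, with a nondegenerate minimum equal to zero, and the other eigenvalues are bounded away from zero. Integrating near $\theta=0$ gives the two asymptotics. ∎

*Proof of Theorem 3.* Graphs of at most quadratic growth are recurrent (Woess, 2000). With Lemma 10, this shows that the cases are exclusive and exhaustive.

In case 1, (9) with $t=1$ shows that both optimal costs per player are $\Theta(\beta^{-1/2})$. By (11), the equilibrium cost per player is $\Theta(\beta^{-1/3})$. The ratio is $\Theta(\beta^{1/6})$.

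In case 2, set $a=c_\Gamma\beta^{-1}\log\beta$. In case 3, set $a=\gamma(0)/(2\beta)$. In both cases, Lemma 10 gives
$$\frac1\beta\,\gamma\Big(\frac a{\rho_\pm\beta}\Big)=(2+o(1))a\qquad(\beta\to\infty).$$
We also have $\psi_i(a)=(2+o(1))a$ uniformly in $i$, and
$$\Big(L+\frac a{\rho_-}I\Big)^{-1}\preceq G'\preceq\Big(L+\frac a{\rho_+}I\Big)^{-1}.$$
Lemma 9 and (12) now yield
$$\limsup_m\frac1n\sum_i(J_i-a)^2=o(a^2).$$
Hence the equilibrium cost per player is $(1+o(1))a$.

In (9), let $\beta\to\infty$ and then $t\to0$. Both optimal costs per player are $(1+o(1))a/2$ in case 2 and $(1+o(1))a$ in case 3. ∎

**Remark 3 (Origin of the factor two).** In dimension two, a small common gain $t$ costs each player about $c_\Gamma\log(\beta/t)/(2\beta)$. A planner can keep $t$ constant. Selfish players use gains of order $1/\beta$, up to a logarithm. This replaces $\log\beta$ by $\log\beta^2$, whatever the lattice and the weights. □

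### 4.2 Planar Networks

Many physical networks are planar but far from homogeneous. The next result requires no symmetry of the graph.

**Theorem 4 (Sharp planar threshold).** Under Assumption 2, if every $\Gamma_m$ is planar, then
$$\limsup_{\beta\to\infty}\underline\Pi(\beta)\ge\frac43.$$
There is a family of trees of maximum degree three, satisfying Assumption 2, for which $\limsup_{\beta\to\infty}\overline\Pi(\beta)=4/3$.

*Proof.* Kelner et al. (2011, Theorem 1.1) prove that the $j$th smallest Laplacian eigenvalue of a bounded-degree planar graph on $n$ vertices is at most $Cj/n$. Thus, for small $\varepsilon$,
$$\gamma(\varepsilon)\ge C^{-1}\log(1/\varepsilon).\tag{13}$$
By (9) and (11), for every $t>0$,
$$\underline\Pi(\beta)\ge\frac{\gamma(C\beta^{-4/3})}{(1+\rho_+t^2)\,\gamma(t/\beta)}.$$
Suppose that the first claim fails. Then we can fix a small $t$ and numbers $1<\theta<\alpha<4/3$ such that $\gamma(C\beta^{-4/3})\le\theta\gamma(t/\beta)$ for all large $\beta$. Since $\gamma$ is decreasing, this implies $\gamma(\varepsilon^\alpha)\le\theta\gamma(\varepsilon)$ for all small $\varepsilon$. Iterating and using (13), we get
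$$C^{-1}\alpha^j\log(1/\varepsilon)\le\gamma(\varepsilon^{\alpha^j})\le\theta^j\gamma(\varepsilon)\qquad\text{for all }j,$$
which is impossible.

*Construction of the trees.* Start from a complete binary tree with $4^m$ leaves, called the core. Let $q_j=\lceil\log_2(j+1)\rceil$. For $j=1,\dots,m$, attach a pendant path with $2^j$ new vertices to each of $q_j4^{m-j}$ leaves. All these leaves can be distinct, because $\sum_jq_j4^{-j}<1$. The resulting tree has $\Theta(4^m)$ vertices and maximum degree three.

Choose any grounding and weights allowed by Assumption 2, and pass to a subsequence along which the eigenvalue distributions converge. Write $b=\log_2\beta$ and $Q(s)=\sum_{j\le s}q_j\sim s\log_2s$. We take $\beta$ large, and then $m$ large.

*Equilibrium cost.* A ball of radius $s$ about a core vertex has at least $\min\{4^m,2^{\lfloor s/2\rfloor}\}$ vertices. By (10), core vertices satisfy $G_{ii}\le Cb/\beta$. A vertex at distance $l$ from the core then satisfies $G_{ii}\le(Cb+l)/\beta$.

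Use this bound on paths with $j\le2b/3$, and use $G_{ii}\le C\beta^{-1/3}$ on the others. This gives
$$\operatorname{tr}G\le\frac{C4^mb}\beta+\sum_{j\le2b/3}q_j4^{m-j}\frac{2^j(2^j+1)}{2\beta}+C\beta^{-1/3}\sum_{j>2b/3}q_j4^{m-j}2^j.$$
The last term is $O(4^m\beta^{-1}\log b)$. Since all gains are $O(\beta^{-1/3})$, (1) yields
$$J\le\frac{4^m}{4\beta}\big(Q(2b/3)+O(b)\big).\tag{14}$$

*Centralized cost.* Let $H_\ell$ be the principal block of $\Delta_m$ on a pendant path with $\ell$ vertices, numbered from the core. Then $(H_\ell^{-1})_{ij}=\min\{i,j\}$. Hence $\operatorname{tr}H_\ell^{-1}=\ell(\ell+1)/2$ and $H_\ell\succeq\ell^{-2}I$.

A principal block of the inverse of a positive definite matrix dominates the inverse of the corresponding block. So this path contributes to the first trace in (4) at least
$$\operatorname{tr}(2\beta H_\ell+CI)^{-1}\ge\frac{\ell^2}{2(2\beta+C\ell^2)}\ge\frac{\ell^2}{4\beta}\Big(1-\frac{C\ell^2}{2\beta}\Big).$$
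Summing over the paths with $j\le b/2$ gives
$$J^{\rm c}\ge\frac{4^m}{4\beta}\big(Q(b/2)-O(\log b)\big).\tag{15}$$
The quotient of the right sides of (14) and (15) tends to $4/3$. Together with the first claim, this proves the second. ∎

## 5. Conclusions and Outlook

With equal weights and $n\ge4$, selfish gain selection in a stable symmetric network loses at most a factor $n/\sqrt{2n-1}$, and this bound is sharp. With unequal weights, diagonal dominance keeps the worst case at order $\sqrt n$. In the large, strongly coupled networks of Assumption 2, a transitive limit is efficient exactly when it is transient, and $4/3$ is the sharp lower threshold for planar families.

The exact constant for two and three players remains open. Other natural questions concern joint limits of size and coupling, second-order node dynamics, and initial states that are not white.

## References

B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson. Coherence in large-scale networks: Dimension-dependent limitations of local feedback. *IEEE Transactions on Automatic Control*, 57(9), 2012.

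T. Başar and Q. Zhu. Prices of anarchy, information, and cooperation in differential games. *Dynamic Games and Applications*, 1(1), 2011. arXiv:1103.2579.

I. Benjamini and O. Schramm. Recurrence of distributional limits of finite planar graphs. *Electronic Journal of Probability*, 6, 2001.

R. Carmona, C. V. Graves, and Z. Tan. Price of anarchy for mean field games. *ESAIM: Proceedings and Surveys*, 65, 2019. arXiv:1802.04644.

B. Chen, J. Jiang, and S. Jasin. Decentralized multi-product pricing: Diagonal dominance, Nash equilibrium, and price of anarchy. arXiv:2601.18117, 2026.

P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

G. Gentil and A. Bhaya. Competitive one-step-ahead control of Friedkin–Johnsen networks: Potential games, stability, and the price of competition. arXiv:2608.27623, 2026.

Y. Jiang, W. Cui, B. Zhang, and J. Cortés. Equilibria of fully decentralized learning in networked systems. *Learning for Dynamics and Control*, PMLR 211:333–345, 2023. arXiv:2305.09002.

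J. A. Kelner, J. R. Lee, G. N. Price, and S.-H. Teng. Metric uniformization and spectral bounds for graphs. *Geometric and Functional Analysis*, 21, 2011. arXiv:1008.3594.

E. Koutsoupias and C. Papadimitriou. Worst-case equilibria. *Symposium on Theoretical Aspects of Computer Science*, 1999.

D. Lacker and A. Soret. A case study on stochastic games on large graphs in mean field and sparse regimes. *Mathematics of Operations Research*, 47(2), 2022. arXiv:2005.14102.

N. Seifter and V. I. Trofimov. Automorphism groups of graphs with quadratic growth. *Journal of Combinatorial Theory, Series B*, 71, 1997.

W. Woess. *Random Walks on Infinite Graphs and Groups*. Cambridge University Press, 2000.
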